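# Algebraic Equivalence of Discrete Bayesian Network Classifiers and of Bayesian Networks under Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when two Bayesian Network Classifier (BNC) structures impose the same polynomial equations on the conditional distribution of the class. This is a counterpart, for conditional models, of the Verma–Pearl theorem on Markov equivalence. It holds for arbitrary directed acyclic graphs on fully observed discrete variables, with given numbers of values and strictly positive probabilities. It also covers networks with several class variables and networks observed under selection.

The criterion rests on a mapping that replaces part of the network, found by a minimum cut, by a log-linear specification. If no variable is binary, two structures are equivalent if and only if the mapping replaces the same nodes by the same specification and leaves Markov equivalent graphs. Binary variables create further equivalences, which we characterize as well.

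As an application we show that, for almost all parameter values, globally maximizing a suitably penalized conditional loglikelihood consistently recovers the equivalence class of the generating classifier.

## 1. Introduction

Structure learning of Bayesian networks rests on the theorem of Verma and Pearl (1990) and Frydenberg (1990): two graphs describe the same joint distributions exactly when they have the same skeleton and V-structures. The theorem tells us what a learner that scores the joint likelihood should aim to find. A discriminative learner scores only the conditional distribution of the class, and the theorem does not say how much of the graph survives conditioning.

For subperfect graphs the conditional model is a Logistic Regression (LR) model (Roos et al., 2005). Feelders and Ivanovs (n.d.) associate an LR specification with every BNC structure, and prove that it is exact only in the subperfect case. Their proof compares two families of attribute sets: the family $\mathcal S$ of all LR terms, and a subfamily $\mathcal S'$ of terms that their algorithm can match. They do not address what a general structure expresses beyond its LR specification. The same question arises for selection bias, where Armen and Evans (2018) ask for a graphical representation of the equality constraints that could support structure learning.

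We answer both questions at the level of equality constraints, for fully observed discrete variables and strictly positive distributions. Call two structures *algebraically equivalent* if their models satisfy the same polynomial equations. Theorem 2 gives a combinatorial criterion that is necessary and sufficient for this, for all graphs and all numbers of values. The criterion can be checked in time polynomial in the size of the probability tables. The theorem also determines when the models produced by our mapping share a set of full dimension.

The two families of Feelders and Ivanovs turn out to be the two extremes. With two classes, the equations determine $\mathcal S$ and nothing more. With more classes than attribute configurations, almost every conditional distribution determines $\mathcal S'$ among the structures of least dimension that fit it, and $\mathcal S'$ determines the conditional model exactly.

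Section 2 fixes notation and section 3 treats the smallest example. Section 4 contains the general mapping and the main theorem. We discuss related work in section 5, apply the theorem to structure learning in section 6, and conclude in section 7.

## 2. Preliminaries

### 2.1. Bayesian Networks

Let $V$ be a finite set of nodes. Variable $X_v$ takes values in $\mathcal X_v=\{0,\dots,d_v-1\}$ with $d_v\ge2$, and is *binary* if $d_v=2$. We write $\mathcal X=\prod_v\mathcal X_v$ and $d_S=\prod_{v\in S}d_v$. In a directed acyclic graph (DAG) $G$, node $i$ has parents $pa(i)$ and family $fa(i)=pa(i)\cup\{i\}$. Strictly positive tables $\theta$ define
$$P_\theta(\mathbf x)=\prod_{i\in V}\theta_i(x_i\mid \mathbf x_{pa(i)}).$$
Table $i$ has $b_i=d_{fa(i)}-d_{pa(i)}$ free parameters. A V-structure is a triple $i\to k\leftarrow j$ with $i$ and $j$ not adjacent.

In a BNC we have $V=\{0\}\cup A$, with class variable $X_0$ and attributes $\mathbf X_A$. Let $ch(0)$ be the set of children of the class, and let $\phi(i)=fa(i)\setminus\{0\}$. For $B\subseteq ch(0)$ put
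$$\mathcal S_B=\{S\mid S\subseteq pa(0)\}\cup\{S\mid S\subseteq\phi(i)\text{ for some } i\in B\},$$
$$\mathcal S'_B=\{S\mid S\subseteq pa(0)\}\cup\{S\mid i\in S\subseteq\phi(i)\text{ for some } i\in B\}.$$
For $B=ch(0)$ these are the families $\mathcal S(G)$ and $\mathcal S'(G)$ of Feelders and Ivanovs.

### 2.2. Log-linear Specifications

A *specification* is a nonempty family $\mathcal N$ of subsets of $V$ that is closed under taking subsets. Let $L(\mathcal N)\subseteq\mathbb R^{\mathcal X}$ be spanned by the functions that depend only on $\mathbf x_S$, for some $S\in\mathcal N$.

Let $U_T$ be the space of functions of $\mathbf x_T$ that sum to zero over each coordinate in $T$. Its dimension is the *weight* $w(T)=\prod_{v\in T}(d_v-1)$. The weight of a family of sets is the sum of the weights of its members, so the subsets of $S$ have total weight $d_S$. We have the usual orthogonal decompositions
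$$\mathbb R^{\mathcal X}=\bigoplus_{T\subseteq V}U_T,\qquad L(\mathcal N)=\bigoplus_{T\in\mathcal N}U_T.$$

The *marginal* $\omega[\mathbf x_S]$ of a function $\omega$ is its sum over all configurations that agree with $\mathbf x_S$. If $\omega\in U_T$, this marginal is a positive multiple of $\omega$ when $T\subseteq S$, and zero otherwise. The indicator function of $\mathbf x_S$ has a nonzero component in $U_T$ exactly when $T\subseteq S$, namely
$$\frac1{d_{S\setminus T}}\prod_{v\in T}\Big(I(X_v=x_v)-\frac1{d_v}\Big).\tag{1}$$

### 2.3. Conditional Models

A *structure* is a pair $(G,\mathcal N)$ of a DAG and a specification. Its *model* is
$$\mathcal P=\{P_\theta\, e^{g}\mid \theta\text{ strictly positive},\ g\in L(\mathcal N)\}.$$
The factor $e^g$ stands for what is lost by conditioning.

- For a BNC, $\mathcal N$ consists of all subsets of $A$. A positive function belongs to $\mathcal P$ exactly when normalizing it over $x_0$ gives a conditional distribution represented by $G$. Several class variables are handled in the same way.
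- Suppose cases are recorded only when certain childless selection variables take given values. Let $\mathcal N$ consist of the subsets of their parent sets. Then $\mathcal P$ consists of the positive multiples of the possible distributions of recorded cases.

Let $Z$ be the Zariski closure of $\mathcal P$ in $(\mathbb C\setminus\{0\})^{\mathcal X}$, that is, the zero set of all polynomials that vanish on $\mathcal P$. Two structures on the same variables are *algebraically equivalent* if $Z_1=Z_2$. Two models *overlap* if their intersection is Zariski dense in the closure of each.

### 2.4. Tools

A property holds *generically* if it holds outside the zero set of a nonzero polynomial. Since $\mathcal P$ has a polynomial parameterization, $Z$ is irreducible. At generic parameters the image point is a smooth point of $Z$, and the derivatives of the parameterization span the tangent space.

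A semialgebraic set has the same dimension as its Zariski closure. So two models overlap exactly when their intersection has the dimension of both. The points added by taking the Euclidean closure of a semialgebraic set form a set of smaller dimension (Bochnak et al., 1998, section 2.8).

We also use the following form of Rado's theorem (Rado, 1942; Lovász, 1977). If $W_r$, $r\in R$, are finitely many subspaces of a finite-dimensional real vector space, then generic vectors $f_r\in W_r$ have rank
$$\min_{J\subseteq R}\Big(|J|+\dim\sum_{r\notin J}W_r\Big).\tag{2}$$

## 3. A Single V-structure

Consider the classifiers
$$G_1:\ X_0\to X_1\leftarrow X_2,\qquad G_2:\ X_0\to X_2\leftarrow X_1,$$
with binary attributes. Both have the saturated LR specification. A conditional distribution consists of four points $q_{x_1x_2}=P(X_0\mid x_1,x_2)$ in the probability simplex.

Graph $G_1$ says that $X_0$ and $X_2$ are independent. So it represents $q$ exactly when the open segments $q_{00}q_{10}$ and $q_{01}q_{11}$ have a common point, which serves as the class prior. For $G_2$ the segments are $q_{00}q_{01}$ and $q_{10}q_{11}$.

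With two or three classes, each condition holds on an open set, and there are no equations. With four or more classes, each forces the four points into a plane, and holds on an open set of coplanar quadruples. Thus $G_1$ and $G_2$ are algebraically equivalent to each other, but not to the complete graph. Their models do not overlap, since four generic points in a plane cannot be paired into crossing segments in two ways.

With ternary attributes the picture changes. Theorem 2 will show that there are no equations for up to four classes, and that from five classes on the two graphs have different equations. A general criterion must therefore take the numbers of values into account, and treat binary variables separately.

## 4. Equivalence of General Structures

We define the mapping and state the main theorem in section 4.1. Sections 4.2 and 4.3 describe $Z$ through its normal vectors. The three parts of the theorem are proved in sections 4.4 to 4.6.

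### 4.1. The general mapping

For $B\subseteq V$, let $\mathcal N[B]$ be $\mathcal N$ together with all subsets of the families $fa(i)$, $i\in B$. If we replace the tables in $B$ by unconstrained log-linear terms, the number of parameters becomes
$$\kappa(B)=w(\mathcal N[B])+\sum_{i\notin B}b_i .$$
This function is submodular, so its minimizers are closed under union.

**Definition 1.** The *core* $C$ is the largest minimizer of $\kappa$. The nodes in $O=V\setminus C$ are *outer* nodes. The *reduced specification* is $\mathcal N^+=\mathcal N[C]$, and the *reduced graph* $G^+$ is $G$ without the arcs that point into $C$. The *reduced model* is the model of $(G^+,\mathcal N^+)$, that is,
$$\mathcal P^+=\Big\{e^g\prod_{i\in O}\theta_i(x_i\mid\mathbf x_{pa(i)})\ \Big|\ \theta\text{ strictly positive},\ g\in L(\mathcal N^+)\Big\}\supseteq\mathcal P .$$

For a BNC without outer nodes, this is the LR mapping of Feelders and Ivanovs.

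We call the members of $\mathcal N^+$ *faces*, and all other subsets of $V$ *nonfaces*. Define
$$\mathcal N^\sharp=\mathcal N^+\cup\{S\mid S\setminus\{v\}\in\mathcal N^+\text{ for some binary }v\in S\},$$
$$\mathcal U=\{T\mid i\in T\subseteq fa(i)\text{ for some }i\in O\}.$$
The family $\mathcal N^\sharp$ is again closed under taking subsets.

The *family graph* of two structures is an undirected multigraph whose vertices are subsets of $V$. For each outer node $i$ of either structure, it has an edge between the sets $pa(i)$ and $fa(i)$ of that structure. It has no other vertices or edges. For a nonempty collection $\Gamma$ of its vertices, $I_\Gamma$ denotes their intersection.

**Theorem 2.** *For structures $(G_1,\mathcal N_1)$ and $(G_2,\mathcal N_2)$ on the same variables, consider the conditions*

- *(E1) $\mathcal N_1^+=\mathcal N_2^+$;*
- *(E2) $\mathcal U_1\setminus\mathcal N_1^\sharp=\mathcal U_2\setminus\mathcal N_2^\sharp$;*
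- *(E3) $I_\Gamma\notin\mathcal N_1^+$ for every connected component $\Gamma$ of the family graph.*

*a) The structures are algebraically equivalent if and only if (E1) and (E2) hold.*

*b) Their reduced models overlap if and only if (E1), (E2) and (E3) hold.*

*c) If no variable is binary, then each of these two properties holds if and only if $\mathcal N_1^+=\mathcal N_2^+$, $C_1=C_2$, and $G_1^+$ and $G_2^+$ have the same skeleton and V-structures. In that case the reduced models are equal.*

The core is found by one minimum cut. Join a source to each node $i$ with capacity $b_i$. Join $i$ with infinite capacity to each set $T\subseteq fa(i)$ outside $\mathcal N$, and join $T$ to a sink with capacity $w(T)$. The cheapest cut whose source side meets $V$ in $B$ has capacity $\kappa(B)-w(\mathcal N)$. So the minimum cut with largest source side yields $C$. If the specifications are given by their maximal sets, all three conditions can be checked in time polynomial in these lists and the sizes of the tables.

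### 4.2. Dimension

**Lemma 3.** *Every nonempty set $B$ of outer nodes satisfies*
$$\sum_{i\in B}b_i<w(\mathcal N^+[B]\setminus\mathcal N^+).$$
*In particular, if $i$ is outer, the faces inside $fa(i)$ have total weight less than $d_{pa(i)}$, and so $pa(i)$ is a nonface.*

**Proof:** The inequality restates $\kappa(C\cup B)>\kappa(C)$. For $B=\{i\}$, its right-hand side is $d_{fa(i)}$ minus the weight of the faces inside $fa(i)$. □

A *row* is a pair $r=(i,\mathbf u)$, where $\mathbf u$ is a configuration of $pa(i)$. Write $\theta_r=\theta_i(\cdot\mid\mathbf u)$. Let $R$ be the set of all rows, and $R(B)$ the set of rows of the nodes in $B$. For an array $h=(h_r)$ of the same shape as $\theta$, put
$$\sigma(h)(\mathbf x)=\sum_{i\in V} h_{(i,\mathbf x_{pa(i)})}(x_i).$$
The derivatives of $\ln P_\theta+g$ with respect to the parameters span
$$\tau(\theta)=L(\mathcal N)+\{\sigma(h)\mid\theta_r\cdot h_r=0\text{ for all }r\}.$$

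**Lemma 4.** *a) $\dim Z=\kappa(C)$, and $Z$ is also the Zariski closure of $\mathcal P^+$.*

*b) For generic $\theta$ and every row $(i,\mathbf u)$ of an outer node, some $\omega\perp\tau(\theta)$ has $\omega[\mathbf u]\neq0$.*

**Proof:** Let $H=\{h\mid\sigma(h)\in L(\mathcal N)\}$. For $J\subseteq R$, let $H_J$ consist of the $h\in H$ that vanish outside the rows in $J$, and put $\delta(J)=\dim H_J-|J|$.

Together with $L(\mathcal N)$, the images of the arrays supported on $R(B)$ span $L(\mathcal N[B])$. Writing $b=\sum_{i\in V}b_i$, we get
$$\delta(R(B))=\sum_{i\in B}b_i-w(\mathcal N[B])+w(\mathcal N)=b+w(\mathcal N)-\kappa(B).\tag{3}$$

We have $H_J\cap H_{J'}=H_{J\cap J'}$ and $H_J+H_{J'}\subseteq H_{J\cup J'}$. Hence $\delta$ is supermodular and has a largest maximizer. Permuting the values of any variable preserves $\delta$, and therefore preserves this maximizer. Such permutations act transitively on the rows of each node. So the largest maximizer has the form $R(B)$, and by (3) it is $R(C)$. Let $\delta^*=\delta(R(C))$.

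a) Consider the functionals $f_r(h)=\theta_r\cdot h_r$ on $H$. Up to scale, $f_r$ is a generic element of the span $W_r$ of the coordinates of row $r$. Since $\dim\sum_{r\notin J}W_r=\dim H-\dim H_J$, formula (2) shows that the $f_r$ have rank $\dim H-\delta^*$. Their common kernel thus has dimension $\delta^*$, and
$$\dim Z=\dim\tau(\theta)=w(\mathcal N)+b-\delta^*=\kappa(C).$$
The closure of $\mathcal P^+$ is irreducible and contains $Z$. By counting parameters, its dimension is at most $\kappa(C)$. So it equals $Z$.

b) Let $s=(i,\mathbf u)\notin R(C)$. By (2), the functionals other than $f_s$ have rank
$$\dim H-1-\max_{J\ni s}\delta(J)\ \ge\ \dim H-\delta^*,$$
because no maximizer of $\delta$ contains $s$. Hence there is a relation $\sum_r c_rf_r=0$ on $H$ with $c_s=1$.

By the definition of $H$, there is then an $\omega\perp L(\mathcal N)$ such that $\langle\omega,\sigma(h)\rangle=\sum_rc_r\,\theta_r\cdot h_r$ for all arrays $h$. This $\omega$ is orthogonal to $\tau(\theta)$. Taking $h$ equal to one on row $s$ and zero elsewhere gives $\omega[\mathbf u]=1$. □

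### 4.3. Normal vectors

Call $\omega\in\mathbb C^{\mathcal X}$ *normal* at a smooth point $p$ of $Z$ if $\sum_{\mathbf x}\omega(\mathbf x)\xi(\mathbf x)/p(\mathbf x)=0$ for every tangent vector $\xi$ at $p$. These pairs $(p,\omega)$ form a vector bundle $\mathcal B$ over the smooth points. It is irreducible, has dimension $|\mathcal X|$, and depends only on $Z$. We show that a generic normal vector determines the outer tables.

Let $\Omega$ be the complex span of the spaces $U_T$ with $T\notin\mathcal N^+$. It consists of the functions whose marginals on all faces vanish. Call $\omega\in\Omega$ *regular* if none of its marginals on nonfaces vanishes. By (1), generic elements of $\Omega$ are regular. Define
$$\iota(S)=|\{i\in O\mid fa(i)=S\}|-|\{i\in O\mid pa(i)=S\}|,$$
$$\Psi_\omega(\mathbf x)=\prod_{i\in O}\frac{\omega[\mathbf x_{fa(i)}]}{\omega[\mathbf x_{pa(i)}]}=\prod_{S\notin\mathcal N^+}\omega[\mathbf x_S]^{\iota(S)}.$$
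Here we used that $\iota$ vanishes on faces, by lemma 3. By acyclicity, a set $T$ satisfies $i\in T\subseteq fa(i)$ for at most one $i$. Therefore
$$\sum_{S\supseteq T}\iota(S)=I(T\in\mathcal U).\tag{4}$$

Finally, let $\mathbb T$ be the group of all products $\prod_{S\in\mathcal N^+}t_S(\mathbf x_S)$ of nowhere zero complex functions. It is a Zariski closed subgroup of $(\mathbb C\setminus\{0\})^{\mathcal X}$, of dimension $w(\mathcal N^+)=|\mathcal X|-\dim\Omega$. Taking absolute values of the factors shows that its positive elements are the $e^g$ with $g\in L(\mathcal N^+)$.

**Lemma 5.** *a) If $(p,\omega)\in\mathcal B$ and $p=e^g\prod_{i\in O}\theta_i\in\mathcal P^+$, then $\omega\in\Omega$ and*
$$\omega[\mathbf x_{fa(i)}]=\theta_i(x_i\mid\mathbf x_{pa(i)})\,\omega[\mathbf x_{pa(i)}]\quad\text{for all }i\in O.\tag{5}$$

*b) The normal vectors of $Z$ form a Zariski dense subset of $\Omega$. If $(p,\omega)\in\mathcal B$ and $\omega$ is regular, then $p/\Psi_\omega\in\mathbb T$.*

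*c) $Z$ is the Zariski closure of $\{t\Psi_\omega\mid t\in\mathbb T,\ \omega\in\Omega\text{ regular}\}$.*

**Proof:** a) Since $\mathcal P^+\subseteq Z$, all derivatives of the parameterization of $\mathcal P^+$ are tangent to $Z$. Varying $g$ shows that $\omega\in\Omega$. Varying row $r=(i,\mathbf u)$ shows that the vector $(\omega[x_i,\mathbf u])_{x_i}$ annihilates every $h_r$ with $\theta_r\cdot h_r=0$. So this vector is a multiple of $\theta_r$, and summing over $x_i$ gives (5).

b) The pairs with $p\in\mathcal P^+$ are Zariski dense in $\mathcal B$, so $\omega\in\Omega$ throughout $\mathcal B$. By lemma 4(b) and (5), none of the marginals $\omega[\mathbf x_{pa(i)}]$ and $\omega[\mathbf x_{fa(i)}]$, $i\in O$, vanishes identically on $\mathcal B$. They are therefore all nonzero on a dense open subset $\mathcal B^\circ$, which contains every pair with regular $\omega$.

On $\mathcal B^\circ$, the condition $p/\Psi_\omega\in\mathbb T$ is closed. By (5) it holds on a dense subset, so it holds everywhere. Each fiber of the projection $\mathcal B^\circ\to\Omega$ thus has dimension at most $\dim\mathbb T$. The image has dimension at least $|\mathcal X|-\dim\mathbb T=\dim\Omega$, and is dense.

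c) By part b), the pairs with regular $\omega$ form a dense open subset of $\mathcal B$. So a dense subset of $Z$ has the stated form. Conversely, $t\Psi_\omega$ is a value of the parameterization of $\mathcal P^+$ at complex parameters, with rows that sum to one. Polynomial equations that hold for all positive parameters hold for these as well. □

### 4.4. Algebraic equivalence

When (E1) holds, the two structures share $\mathcal N^+$, $\mathcal N^\sharp$, $\Omega$ and $\mathbb T$. Put $\nu=\iota_1-\iota_2$. Supersets of a set outside $\mathcal N^\sharp$ lie outside $\mathcal N^\sharp$. So (4) and downward induction show that (E2) is equivalent to
$$\nu(S)=0\quad\text{for all }S\notin\mathcal N^\sharp.\tag{6}$$

**Proof of theorem 2(a):** *Sufficiency.* Assume (E1) and (6), and let $\omega$ be regular. Each $S$ with $\nu(S)\ne0$ is a nonface in $\mathcal N^\sharp$. Choose a binary $v=v(S)\in S$ such that $S\setminus\{v\}$ is a face. The marginal on that face is zero, so $\omega[\mathbf x_S]$ equals $(-1)^{x_v}$ times a nowhere zero function of $\mathbf x_{S\setminus\{v\}}$. Up to a factor in $\mathbb T$, the ratio $\Psi_{1,\omega}/\Psi_{2,\omega}$ therefore equals
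$$\prod_v(-1)^{n_vx_v},\qquad n_v=\sum_{S:\,v(S)=v}\nu(S).$$

If $\{v\}$ is a face, the factor for $v$ lies in $\mathbb T$. Otherwise no face contains $v$. Then $v(S)=v$ for every $S\ni v$ with $\nu(S)\ne0$. Moreover, $v$ is outer in both structures, so (4) gives $n_v=\sum_{S\ni v}\nu(S)=1-1=0$. Hence $\Psi_{1,\omega}/\Psi_{2,\omega}\in\mathbb T$, and $Z_1=Z_2$ by lemma 5(c).

*Necessity.* If $Z_1=Z_2$, the structures have the same bundle $\mathcal B$. By lemma 5(b) they have the same $\Omega$, which gives (E1). The same lemma gives $\Psi_{1,\omega}/\Psi_{2,\omega}\in\mathbb T$ for a dense set of regular $\omega$.

Let $m\in\Omega$ be integer valued. Its marginals on faces vanish, so $\prod_{\mathbf x}t(\mathbf x)^{m(\mathbf x)}=1$ for all $t\in\mathbb T$. We obtain an identity of rational functions on $\Omega$:
$$\prod_{S\notin\mathcal N^+}\ \prod_{\mathbf x_S}\ \omega[\mathbf x_S]^{\nu(S)\,m[\mathbf x_S]}=1.\tag{7}$$

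Fix $S\notin\mathcal N^\sharp$ and $\mathbf x_S$. We claim that the linear form $\omega\mapsto\omega[\mathbf x_S]$ on $\Omega$ is not proportional to any other form in (7). It is represented by the components (1), with $T$ ranging over the nonfaces inside $S$. The largest such $T$ is $S$, so a proportional form must come from another configuration $\mathbf y_S$ of the same set.

Compare the components of the two forms at $T=S$. For each $v$, the factors in (1) for $x_v$ and $y_v$ must be proportional. If $x_v\ne y_v$, this forces $v$ to be binary and the ratio to be $-1$. Take such a $v$. Since $S\notin\mathcal N^\sharp$, the set $S\setminus\{v\}$ is a nonface. The ratios of the components at $T=S$ and at $T=S\setminus\{v\}$ have opposite signs, which contradicts proportionality.

Unique factorization in (7) now gives $\nu(S)\,m[\mathbf x_S]=0$. The integer vectors span $\Omega$, so we can choose $m$ with $m[\mathbf x_S]\ne0$. This proves (6). □

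### 4.5. Overlap

By (5), positivity of the tables is a condition on the signs of a normal vector. Call a real regular $\omega\in\Omega$ *sign consistent* if $\omega[\mathbf x_S]$ and $\omega[\mathbf x_{S'}]$ have the same sign, for every $\mathbf x$ and every edge $\{S,S'\}$ of the family graph.

**Lemma 6.** *Assume (E1) and (E2). A sign consistent vector exists if and only if (E3) holds.*

**Proof:** Let $\omega$ be sign consistent and let $\Gamma$ be a component. The function $\mathbf x\mapsto\operatorname{sign}\omega[\mathbf x_S]$ is the same for all $S\in\Gamma$, so it depends only on $\mathbf x_{I_\Gamma}$. Then $\omega[\mathbf x_{I_\Gamma}]$ is a sum of nonzero terms of equal sign. Hence $I_\Gamma$ is a nonface.

For the converse, assume (E3). A *block* is a nonempty union $\Gamma$ of components. We use the following notation:

- $b(\Gamma)$ is the sum of the numbers $b_i$ over the edges of $\Gamma$, from both structures;
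- $D(\Gamma)$ is the family of nonfaces contained in some member of $\Gamma$;
- $D_0(\Gamma)$ is the family of nonfaces contained in some but not all members of $\Gamma$.

Lemma 3, applied to both structures, gives $b(\Gamma)<2w(D(\Gamma))$. Call $\Gamma$ *good* if
$$b(\Gamma)\ge2w(D_0(\Gamma)).$$
For a good block $D_0(\Gamma)\ne D(\Gamma)$. So $I_\Gamma$ contains a nonface, and is itself a nonface.

*Step 1: every component $\Gamma$ is good.* For $k=1,2$, let $c_k(T)$ count the edges of $\Gamma$ from structure $k$ with $T\subseteq fa(i)$ and $T\not\subseteq pa(i)$. Then
$$b(\Gamma)=\sum_{T\subseteq V}w(T)\big(c_1(T)+c_2(T)\big),\qquad c_1(T)-c_2(T)=\sum_{S\in\Gamma,\ S\supseteq T}\nu(S).\tag{8}$$
Since $\Gamma$ is connected, $c_1(T)+c_2(T)\ge1$ for every set $T$ contained in some but not all of its members. So each $T\in D_0(\Gamma)$ contributes at least $w(T)$ to $b(\Gamma)$, and at least $2w(T)$ if $c_1(T)=c_2(T)$.

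Suppose $T\in D_0(\Gamma)$ has $c_1(T)\neq c_2(T)$. By (6) and (8), $T$ lies in a member of $\Gamma$ that belongs to $\mathcal N^\sharp$. Hence $T\cup I_\Gamma$ is a nonface in $\mathcal N^\sharp$. Choose a binary $v$, depending only on the set $T\cup I_\Gamma$, whose removal from this set leaves a face. Both $T$ and $I_\Gamma$ are nonfaces, so both contain $v$.

The set $T\setminus\{v\}$ is then a face of weight $w(T)$ that is contained in some but not all members of $\Gamma$. It supplies the missing contribution $w(T)$. No face is used twice, because $(T\setminus\{v\})\cup I_\Gamma=T\cup I_\Gamma$ determines $v$, and hence $T$. So $\Gamma$ is good.

*Step 2: ordering the blocks.* Given a partition of the vertices into good blocks, write $\Gamma\prec\Delta$ if $I_\Delta\in D_0(\Gamma)$. Suppose that distinct blocks form a cycle $\Gamma_1\prec\dots\prec\Gamma_n\prec\Gamma_1$, and let $\Gamma$ be their union.

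Let $T\in D(\Gamma)$ belong to none of the $D_0(\Gamma_j)$. In each block of the cycle, $T$ lies in all members or in none. If it lies in all members of one block, then by the definition of $\prec$ it lies in some member of the preceding block, and hence in all of them. Going around the cycle gives $T\subseteq I_\Gamma$. Thus $D_0(\Gamma)\subseteq\bigcup_jD_0(\Gamma_j)$, and $\Gamma$ is good.

Start with the components, and merge cycles until none is left. We obtain good blocks $\Gamma_1,\dots,\Gamma_n$, numbered so that $\Gamma_j\prec\Gamma_l$ implies $j<l$.

*Step 3: constructing $\omega$.* Choose a nowhere zero $f_j\in U_{I_{\Gamma_j}}$, for example the product of the vectors $(d_v-1,-1,\dots,-1)$ over $v\in I_{\Gamma_j}$. Put $\omega=\sum_j\epsilon^jf_j$. This lies in $\Omega$ because the blocks are good.

Let $S\in\Gamma_j$. For small $\epsilon>0$, the sign of $\omega[\mathbf x_S]$ is that of $f_l(\mathbf x)$, where $l$ is the least index with $I_{\Gamma_l}\subseteq S$. Clearly $l\le j$. For each $l\le j$, the relation $\Gamma_j\prec\Gamma_l$ fails, so $I_{\Gamma_l}$ lies in all members of $\Gamma_j$ or in none. The least index is therefore the same for all $S\in\Gamma_j$, and the signs agree along every edge. A small perturbation makes $\omega$ regular without changing these signs. □

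**Proof of theorem 2(b):** Assume (E1) to (E3). By lemma 6, the sign consistent vectors form a nonempty open subset of the real points of $\Omega$. For such an $\omega$, the ratios $\omega[\mathbf x_{fa(i)}]/\omega[\mathbf x_{pa(i)}]$ are strictly positive probability tables for both structures. So $\Psi_{k,\omega}\in\mathcal P_k^+$ for $k=1,2$.

By section 4.4, the ratio $\Psi_{1,\omega}/\Psi_{2,\omega}$ is a positive element of $\mathbb T$. Hence $e^g\Psi_{1,\omega}$ belongs to both reduced models, for all $g\in L(\mathcal N^+)$. The pairs $(e^g,\omega)$ in question are Zariski dense in $\mathbb T\times\Omega$. By lemma 5(c), these common points are dense in $Z_1=Z_2$.

Conversely, suppose that the reduced models overlap. Then $Z_1=Z_2$, so (E1) and (E2) hold. By lemma 5(b), the smooth points that have a regular normal vector form a dense open subset of $Z_1$. Choose such a point $p$ in $\mathcal P_1^+\cap\mathcal P_2^+$. Since $p$ is real and $Z_1$ is defined by real equations, the regular normal vector can be chosen real. It is sign consistent by (5), applied to both structures. Lemma 6 gives (E3). □

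### 4.6. Non-binary variables

The family $\mathcal U$ determines the core, and the skeleton and V-structures of $G^+$. Its singletons are the outer nodes, and its pairs are the adjacent pairs of $G^+$. If $k$ is adjacent to two nonadjacent nodes $i$ and $j$, then $\{i,j,k\}\in\mathcal U$ exactly when $i\to k\leftarrow j$.

**Proof of theorem 2(c):** Without binary variables, $\mathcal N^\sharp=\mathcal N^+$. Since $\nu$ vanishes on faces, algebraic equivalence implies $\nu=0$ by (6). So $\mathcal U_1=\mathcal U_2$ by (4), and the graphical condition follows. By the Verma–Pearl theorem, that condition implies $\mathcal P_1^+=\mathcal P_2^+$. Equal reduced models overlap, and overlap implies algebraic equivalence. □

In the example of section 3 with $d$-valued attributes, the collider is outer exactly when $(d_0-1)+d_0d(d-1)<(d_0-1)d^2$, that is, when $d_0>d+1$. In that case the two graphs have different cores, so for $d=3$ they are not equivalent. For $d=2$ and $d_0\ge4$, conditions (E1) and (E2) hold. Condition (E3) fails, since the only component has intersection $\{0\}$.

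## 5. Related Work

Roos et al. (2005) and Feelders and Ivanovs (n.d.) compare a BNC with an LR model. Acid et al. (2005) reduce the search space by discarding arcs that cannot affect classification and merging Markov equivalent graphs. Their reductions do not depend on the numbers of values.

Heckerman and Meek (1997) compute the dimension of a conditional model by treating it as a linear manifold in log-odds coordinates. Their argument needs the log ratios of table entries to fill an open set. This can fail when there are many classes, as it does in section 3.

Under selection, equivalence with respect to conditional independence is characterized through ancestral graphs (Ali et al., 2009). Lauritzen (1999) showed that selection also produces factorization constraints. Evans and Didelez (2015) used further constraints to recover joint distributions when the graph is known. The closest work is that of Armen and Evans (2018), who simplify the characterization problem and compute one such constraint as a resultant. Theorem 2(a) gives a complete invariant for all equality constraints taken together. It does not list generating equations.

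Several ideas in the proofs come from elsewhere.

- The maximization over sets of rows in lemma 4 parallels the codimension formula for sparse resultants (Sturmfels, 1994).
- The map $\Psi$ is a Horn uniformization in the sense of Kapranov (1991) and Huh (2014). Duarte et al. (2021) study such maps for unconditioned discrete models, including Bayesian networks.
- Sharing a normal vector between two representations of a generic point follows the use of stresses in rigidity theory (Connelly, 2005).
- The function $\iota$ and the family $\mathcal U$ are versions of the standard and characteristic imsets (Studený, 2005; Hemmecke et al., 2012).

## 6. Application to Structure Learning

A model that contains the true model fits equally well, so a learner must prefer small dimension. Theorem 2 shows what this preference achieves. We write $\kappa(G)$ for the minimum value $\kappa(C)$ of a BNC structure $G$. The dimension of its conditional model is $\kappa(G)-d_A$.

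**Theorem 7.** *a) Fix a structure $(G_1,\mathcal N_1)$. For almost all $(\theta,g)$, every structure $(G_2,\mathcal N_2)$ with $\dim Z_2\le\dim Z_1$ whose model has $P_\theta e^g$ in its Euclidean closure satisfies (E1) to (E3).*

*b) Let $G_1$ be a BNC structure, and draw $n$ independent complete cases from $P_\theta$. Score each BNC structure $G$ on these variables by $\ell_n(G)-\lambda_n\kappa(G)$. Here $\ell_n(G)$ is the supremum of the conditional loglikelihood, $\lambda_n\to\infty$ and $\lambda_n/n\to0$. For almost all $\theta$, with probability tending to one, every highest scoring structure $G_2$ satisfies (E1) to (E3).*

**Proof:** a) Suppose $\mathcal P_1\cap\overline{\mathcal P_2}$ is Zariski dense in $Z_1$, where the bar denotes Euclidean closure. Then $Z_1\subseteq Z_2$, and the bound on the dimension gives $Z_1=Z_2$. Since $\overline{\mathcal P_2}\setminus\mathcal P_2$ has smaller dimension, the models overlap. So do the reduced models, and theorem 2(b) gives (E1) to (E3).

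Each structure that violates these conditions can therefore fit only on a proper subvariety of $Z_1$. The parameters that map into it form a null set, and there are finitely many structures.

b) Let $\ell_n^*$ be the saturated conditional loglikelihood. If $P_\theta\in\overline{\mathcal P_2}$, then $\ell_n^*-\ell_n(G_2)$ is at most the corresponding difference at the true distribution, which is bounded in probability. Otherwise it grows linearly in $n$, by the law of large numbers and Pinsker's inequality.

So with probability tending to one, every structure that scores at least as high as $G_1$ has $P_\theta\in\overline{\mathcal P_2}$ and $\kappa(G_2)\le\kappa(G_1)$. Part a) applies, since for classifiers these properties do not depend on $g$. □

The number of LR parameters cannot replace $\kappa$ here. In section 3, with four classes, the complete graph would always score at least as high as $G_1$.

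For classifiers the conditions often simplify, even with binary attributes.

**Corollary 8.** *Let $G_1$ and $G_2$ be BNC structures on the same variables.*

*a) If $d_0\le d_i$ for all attributes $i$, then they are algebraically equivalent if and only if $\mathcal S(G_1)=\mathcal S(G_2)$.*

*b) Suppose that in $G_1$ no outer node is a parent of a node in $C_1\cap ch(0)$. Then (E1) to (E3) imply that $C_1=C_2$ and that the reduced graphs are Markov equivalent.*

*c) If $d_0>d_A$, then (E1) to (E3) hold if and only if $\mathcal S'(G_1)=\mathcal S'(G_2)$. This holds if and only if the two graphs represent exactly the same conditional distributions.*

**Proof:** Every nonface contains the class. So by lemma 3, every outer node is a child of the class.

a) For $i\in ch(0)$, the subsets of $\phi(i)$ are faces of total weight $d_{\phi(i)}\ge d_{pa(i)}$. By lemma 3 there are no outer nodes. Thus (E2) is void, and (E1) says that $\mathcal S(G_1)=\mathcal S(G_2)$.

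b) We show that $\mathcal U_1=\mathcal U_2$. If $d_0=2$, both families are empty by the proof of a), so let $d_0\ge3$. Both families have weight $\dim Z_1-w(\mathcal N^+)$. If they differ, there is thus a $T\in\mathcal U_1\setminus\mathcal U_2$.

Let $i$ be the outer node of $G_1$ with $i\in T\subseteq fa(i)$, and let $\Gamma$ be the component that contains its edge. By (6) and (8), $T$ lies in some $S\in\Gamma$ with $S\setminus\{v\}\in\mathcal N^+$ for a binary $v$. By (E3) we have $v\in I_\Gamma\subseteq pa(i)$, so $v\ne i$. Also $v\ne0$ and $0\in S$. Hence $\{0,i\}$ is a face, and lies in the family of a core node of $G_1$. That node is a child of both $0$ and $i$, contrary to the assumption.

c) Let $B\subseteq ch(0)$. Since $w(\mathcal S'_B)=d_{pa(0)}+\sum_{i\in B}b_i/d_0$, we have
$$\kappa\big(B\cup(V\setminus ch(0))\big)=\text{const}+(d_0-1)\,w(\mathcal S_B\setminus\mathcal S'_B)-\sum_{i\in B}\frac{b_i}{d_0}.\tag{9}$$
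The last sum is at most $d_A-1$, which is less than $d_0-1$. Comparison with $B=\emptyset$ shows that $B=C\cap ch(0)$ satisfies $\mathcal S_B=\mathcal S'_B$.

An outer parent $i$ of a node in $B$ would give $\{i\}\in\mathcal S_B\setminus\mathcal S'_B$. So the assumption of b) holds. Moreover, for both graphs,
$$\mathcal S'(G)=\{S\subseteq A\mid S\cup\{0\}\in\mathcal N^+\cup\mathcal U\}.$$
By the proof of b), conditions (E1) to (E3) therefore imply $\mathcal S'(G_1)=\mathcal S'(G_2)$.

Now assume this equality. In each graph, delete all arcs into attributes outside $ch(0)$, and then join the parents of the class by a complete DAG. This does not change the conditional model. In the new graph, a set $T$ with at least two elements satisfies $i\in T\subseteq fa(i)$ for some $i$ exactly when $T\setminus\{0\}\in\mathcal S'(G)$. As in section 4.6, the two new graphs are Markov equivalent, so the conditional models are equal. Finally, equal models satisfy (E1) to (E3) by theorem 2(b). □

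The assumption in part b) cannot be dropped. Take six classes, binary $X_1,X_2,X_3$, and four-valued $X_4,X_5$. In both graphs, let the class be a parent of $1,2,4,5$, and include the arcs $1\to4$ and $2\to5$. Add $1\to2\leftarrow3$ in $G_1$, and $2\to1\leftarrow3$ in $G_2$.

By (9), the only outer node is $2$ in $G_1$ and $1$ in $G_2$. In both graphs the maximal faces are $A$, $\{0,1,4\}$ and $\{0,2,5\}$. The function $\nu$ is supported on $\{0,1,3\}$ and $\{0,2,3\}$, which lie in $\mathcal N^\sharp$. The only component has intersection $\{0,3\}$, a nonface. So the reduced models overlap, although the reduced graphs have different skeletons.

## 7. Conclusion

We have characterized algebraic equivalence of fully observed discrete Bayesian networks under conditioning and selection. A minimum cut divides the network in two. Of the core, the equations retain only a log-linear specification. Of the rest, they retain the graph up to Markov equivalence, apart from the exceptions caused by binary variables, which theorem 2 describes exactly. For almost all parameter values, discriminative scoring with the dimension as penalty recovers this information.

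Two limits should be noted. We have not classified the inequalities inside the core, and these can separate further structures, as they do for three classes in section 3. Also, theorem 7 concerns the global maximizer of the score, and does not provide an efficient way to find it.

## References

Acid, S., de Campos, L. M., & Castellano, J. G. (2005). Learning Bayesian network classifiers: Searching in a space of partially directed acyclic graphs. *Machine Learning*, 59, 213–235.

Ali, R. A., Richardson, T. S., & Spirtes, P. (2009). Markov equivalence for ancestral graphs. *Annals of Statistics*, 37, 2808–2837.

Armen, A. P., & Evans, R. J. (2018). Towards characterising Bayesian network models under selection. arXiv:1811.05530.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry*, 33, 549–563.

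Duarte, E., Marigliano, O., & Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27, 135–154.

Evans, R. J., & Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI 2015 Workshop on Advances in Causal Inference*.

Feelders, A., & Ivanovs, J. (n.d.). Discriminative structure learning of Bayesian network classifiers through logistic regression. Manuscript.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics*, 17, 333–353.

Heckerman, D., & Meek, C. (1997). Embedded Bayesian network classifiers. Technical report, Microsoft Research. arXiv:1910.09715.

Hemmecke, R., Lindner, S., & Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53, 1336–1349.

Huh, J. (2014). Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics*, 5, 1–17.

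Kapranov, M. M. (1991). A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Mathematische Annalen*, 290, 277–285.

Lauritzen, S. L. (1999). Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University.

Lovász, L. (1977). Flats in matroids and geometric graphs. *Combinatorial Surveys* (pp. 45–86). Academic Press.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 83–89.

Roos, T., Wettig, H., Grünwald, P., Myllymäki, P., & Tirri, H. (2005). On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59, 267–296.

Studený, M. (2005). *Probabilistic conditional independence structures*. Springer.

Sturmfels, B. (1994). On the Newton polytope of the resultant. *Journal of Algebraic Combinatorics*, 3, 207–236.

Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence* (pp. 220–227).
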